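# Approximability of the multi-stage stochastic set multicover problem on totally unimodular set systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the $T$-stage stochastic set multicover problem on an explicitly given scenario tree, for set systems on which the deterministic problem is easy, as in shift scheduling. Assume the Unique Games Conjecture and NP ⊄ BPP. We prove that, for every fixed $T\ge2$, the best polynomial-time approximation ratio is exactly $T$ for totally unimodular set systems and exactly $T/2$ for laminar ones. Under NP ⊄ BPP alone, the lower bounds decrease by less than 1. So the linear loss in the number of stages in stage-by-stage LP rounding is unavoidable under this assumption. In contrast, we give a randomized $O(\log\log T)$-approximation algorithm when the sets are intervals, the variables have no upper bounds, and the costs at each node of the tree are a common multiple of fixed base costs.

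*Keywords:* set multicover problem, multi-stage stochastic programming, hardness of approximation, total unimodularity, shift scheduling

---

## 1. Introduction

In the set multicover problem (SMC), we are given a ground set $U$ of $n$ elements, a collection $\mathcal S$ of nonempty subsets of $U$ with costs, and an integer demand for each element. The task is to buy copies of the sets, as cheaply as possible, so that each element is covered as often as it demands. The set cover problem (SC) is the case of demands in $\{0,1\}$.

This paper concerns the version in which information arrives over $T\ge2$ stages. The input contains a scenario tree with its root at level 1 and all leaves at level $T$. The leaves form the set $\Omega$ of scenarios. We write $v\preceq v'$ if $v$ equals $v'$ or is an ancestor of it. Node $v$ is reached with probability $p_v>0$. There, up to $d_v(S)\in\mathbb Z_+\cup\{\infty\}$ copies of $S$ can be bought at cost $c_v(S)\in\mathbb Q_+$ each. In scenario $\omega$, element $e$ has demand $r_{e,\omega}\in\mathbb Z_+$. The problem, which we call $T$-stage SMC, is

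$$
\begin{array}{lll}
\text{minimize} & \displaystyle\sum_{v}p_v\sum_{S\in\mathcal S}c_v(S)\,x_{S,v} &\\
\text{subject to} & \displaystyle\sum_{v\preceq\omega}\ \sum_{S\ni e}x_{S,v}\ge r_{e,\omega} & \forall e\in U\ \forall\omega\in\Omega,\\
& x_{S,v}\in\mathbb Z_+,\quad x_{S,v}\le d_v(S) & \forall S\in\mathcal S\ \forall v.
\end{array}\tag{1}
$$

We assume that (1) is feasible and denote its optimal value by OPT. Costs are called *proportional* if $c_v(S)=\sigma_v c(S)$ for positive numbers $\sigma_v$ and $c(S)$.

Takazawa [1] studied the case of simple recourse, where $T=2$ and only singletons are sold in the second stage. His motivation was crowdsourced delivery, where elements are time periods and sets are shifts. Shifts without breaks are intervals, and then the element–set incidence matrix is totally unimodular (TU) [2]. We call $\mathcal S$ *TU* if its incidence matrix is TU, and *laminar* if any two of its sets are nested or disjoint. A laminar collection consists of intervals in a suitable order of $U$. For TU collections, both SMC and its simple recourse version are solved by linear programming. What remains to be understood for this application is the effect of hiring repeatedly while forecasts improve.

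For general collections with sets of size at most $\Delta$, the harmonic ratio $H(\Delta)$ is known for SC [3], for SMC [4] and for simple recourse [1]. Shmoys and Swamy [5] turned any LP-based $\alpha$-approximation algorithm for SC into a $(2\alpha+\varepsilon)$-approximation algorithm for two stages. Swamy and Shmoys [6] extended this to $T\alpha+\varepsilon$ for $T$ stages, which gives, for example, $2T+\varepsilon$ for multicut on trees. The multi-stage ratios of Gupta et al. [7] are also linear in $T$. Byrka and Srinivasan [8] removed the factor $T$ for general SC and for vertex cover. Ratios independent of $T$ were later obtained for vertex multicover [9] and edge cover [10]. These results suggest that the factor $T$ might always be removable. For TU collections, however, they give only $\min\{T,O(\log n)\}$. Non-proportional costs are known to make the two-stage Steiner tree problem harder [11], but we know of no earlier hardness bound that grows with $T$ for a covering problem whose deterministic version is in P.

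In this paper, we show that the factor $T$ cannot be removed. Assume the Unique Games Conjecture (UGC) and NP ⊄ BPP. Then the best ratio for (1) with fixed $T$ is exactly $T$ for TU collections and exactly $T/2$ for laminar collections (Theorem 1). In particular, the factors $2$ of [5] and $T$ of [6] are optimal for $\alpha=1$. Without UGC we lose less than an additive 1. Hence, if NP ⊄ BPP, the best ratio is $\Theta(T)$ for interval shifts and for multicut on trees. The hard instances use costs that rise at different times for different sets. We show that some feature of this kind is necessary for intervals: with proportional costs and no upper bounds, there is a randomized $O(\log\log T)$-approximation algorithm for arbitrary demands (Theorem 2).

The upper bounds in Theorem 1 adapt the rounding of [6] and Lovász's rounding for partite hypergraphs (see [12]). The main step is the lower bound, a reduction from vertex cover in partite hypergraphs, whose hardness is due to Guruswami et al. [13]. The skeleton of our laminar instances resembles the rectangles used by Pach and Tardos [14] for $\varepsilon$-nets, and our use of random labels resembles the subsampling of free games [15]. The proof of Theorem 2 begins by making the intervals nested, in the spirit of [16]. Its use of a density condition on boxes and of pairwise intersections is related to potential theory on products of two trees [17].

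## 2. Algorithm

This section gives the rounding algorithm and states the matching lower bounds. For $0<\theta<1$, let $g_\theta(z)=\lfloor z-\theta\rfloor+1$. This function is nondecreasing and satisfies

$$g_\theta(0)=0,\qquad g_\theta(z+1)=g_\theta(z)+1,\qquad g_\theta(z)>z-\theta .$$

For laminar collections we need random thresholds $\theta_1,\dots,\theta_T$ that are each uniform on $(0,2/T)$ and have sum 1. Let $\xi$ be uniform on $(0,1)\setminus\{1/2\}$. The pair $(\xi,1-\xi)$ has uniform coordinates and sum 1. The triple that equals $(\xi,\xi+\frac12,1-2\xi)$ for $\xi<\frac12$ and $(\xi,\xi-\frac12,2-2\xi)$ for $\xi>\frac12$ has uniform coordinates and sum $3/2$. We concatenate copies of the pair, together with one triple if $T$ is odd, to obtain $T$ numbers. Multiplying them by $2/T$ gives the thresholds.

**Algorithm 1**

**Step 1:** Compute an optimal solution $x$ of the LP relaxation of (1). Put $z_v(e)=\sum_{S\ni e}x_{S,v}$.

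**Step 2 (TU case):** Set $\theta_t=1/T$ for all $t$. For each node $v$, compute an integer vector $X_{\cdot,v}$ of minimum $c_v$-cost subject to $0\le X_{S,v}\le d_v(S)$ for all $S$ and $\sum_{S\ni e}X_{S,v}\ge g_{1/T}(z_v(e))$ for all $e$.

**Step 2 (laminar case):** Draw $\theta_1,\dots,\theta_T$ as above. For each set $S$ and each node $v$ at level $t$, put $M=\sum_{S'\supseteq S}x_{S',v}$ and $X_{S,v}=g_{\theta_t}(M)-g_{\theta_t}(M-x_{S,v})$.

**Step 3:** Output $X$.

**Lemma 1.** *In deterministic polynomial time, one can find a feasible solution of* (1) *whose cost is at most $T$ times the LP value if $\mathcal S$ is TU, and at most $T/2$ times the LP value if $\mathcal S$ is laminar.*

*Proof.* Consider the TU case and fix $v$. Write $\phi_S$ for the fractional part of $x_{S,v}$, and let $y_S=\lfloor x_{S,v}\rfloor+\min\{1,T\phi_S\}$. Then $y_S\le Tx_{S,v}$ and $y_S\le d_v(S)$. Among the sets containing $e$, suppose that $k$ have $\phi_S\ge1/T$, and let $\phi$ be the sum of $\phi_S$ over the others. If $\phi<1/T$, then $g_{1/T}(\phi)=0$. Otherwise $g_{1/T}(\phi)\le\phi+1-1/T\le T\phi$. Therefore

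$$g_{1/T}(z_v(e))\le\sum_{S\ni e}\lfloor x_{S,v}\rfloor+k+g_{1/T}(\phi)\le\sum_{S\ni e}y_S .$$

So $y$ is a fractional solution of the problem in Step 2. By total unimodularity, an integer solution that costs no more can be found in polynomial time [18].

In the laminar case, $X_{S,v}$ counts the integers $k$ with $M-x_{S,v}<k+\theta_t\le M$. Hence $X_{S,v}\le\lceil x_{S,v}\rceil\le d_v(S)$. The density of $\theta_t$ is at most $T/2$, so $\mathbb E[X_{S,v}]\le(T/2)x_{S,v}$. The sets containing $e$ form a chain, so $\sum_{S\ni e}X_{S,v}$ telescopes to $g_{\theta_t}(z_v(e))$. Each $X_{S,v}$ changes at only $O(1)$ values of $\xi$. Thus we can enumerate all outcomes and keep the cheapest.

In both cases, $e$ is covered in scenario $\omega$ more than $\sum_{v\preceq\omega}z_v(e)-\sum_t\theta_t\ge r_{e,\omega}-1$ times. Since $X$ is integral, it is feasible. □

By a *$k$-partite hypergraph* we mean a hypergraph with a given partition of its vertices into $k$ parts, such that each edge has exactly one vertex in each part. Let $\tau(\mathcal H)$ be the minimum size of a vertex set meeting all edges of $\mathcal H$. We use the following result.

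**Fact 1** ([13]). *Let $\varepsilon>0$. For fixed $k\ge4$, it is NP-hard to approximate the value $\tau(\mathcal H)$ of a $k$-partite hypergraph within $k/2-1+1/(2k)-\varepsilon$. Under UGC, for fixed $k\ge3$, it is NP-hard to approximate it within $k/2-\varepsilon$.*

Vertex weights make no difference here, because the usual rounding of weights and duplication of vertices keeps a hypergraph $k$-partite.

We call an instance of (1) *basic* if all demands are in $\{0,1\}$, there are no upper bounds, and each $c_v(S)$ depends only on $S$ and the level of $v$ and is nondecreasing in the level. The next lemma is proved in Section 3.

**Lemma 2.** *Fix $T\ge2$, $s\in\{1,2\}$ and $\varepsilon\in(0,1)$. There is a randomized polynomial-time algorithm that maps an $sT$-partite hypergraph $\mathcal H$ with at least one edge to a basic instance of $T$-stage SMC such that, with probability at least $0.99$,*

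$$(1-\varepsilon)\tau(\mathcal H)\le\mathrm{OPT}\le(1+\varepsilon)\tau(\mathcal H).$$

*The collection $\mathcal S$ is laminar if $s=1$ and TU if $s=2$.*

Combining Lemmas 1 and 2 with Fact 1 for $k=2T$ and $k=T$ gives our main result.

**Theorem 1.** *$T$-stage SMC has a $T$-approximation algorithm on TU collections and a $T/2$-approximation algorithm on laminar collections. Conversely, assume NP ⊄ BPP and fix $T$ and $\varepsilon>0$. Then no polynomial-time algorithm, even a randomized one, achieves any of the following ratios on basic instances.*

| Collection | Without UGC | With UGC |
|---|---|---|
| TU | $T-1+\frac1{4T}-\varepsilon$ $\ (T\ge2)$ | $T-\varepsilon$ $\ (T\ge2)$ |
| laminar | $\frac T2-1+\frac1{2T}-\varepsilon$ $\ (T\ge4)$ | $\frac T2-\varepsilon$ $\ (T\ge3)$ |

We verify the following consequences at the end of Section 3. The problem in (b) was shown to be APX-hard in [19].

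**Corollary 1.** *Assume NP ⊄ BPP.*

*(a) The laminar lower bounds of Theorem 1, with the same assumptions, also hold for intervals and for $T$-stage multicut on trees with stage-dependent edge costs.*

*(b) There is no constant-factor approximation algorithm for covering given points in the plane by the fewest members of a given family of axis-parallel rectangles.*

## 3. Proof of Lemma 2

We build a nested system of sets that does not depend on the edges of $\mathcal H$. At stage $t$, the scenario labels the sets of the $t$-th layer with vertices of $\mathcal H$. Earlier purchases cannot depend on these labels. We show that this forces every solution to behave like a single vertex cover.

Let $\mathcal H=(V,E)$ with $V=[m]=\{1,\dots,m\}$ and $h=|E|$. Name its parts $V_{t,a}$ for $t\in[T]$ and $a\in[s]$. We write an edge as $f=(f_1,\dots,f_T)$, where $f_t\in V^s$ has its $a$-th coordinate in $V_{t,a}$. Put

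$$\eta=\frac{\varepsilon}{2T},\qquad N=m\left\lceil\frac{8hm^2}{\eta^2}\right\rceil,\qquad I=[N]^s,\qquad K=|I|.$$

*Sets.* Let $U=I^T$. An element is $e=(i_1,\dots,i_T)$ with $i_t=(i_t^1,\dots,i_t^s)$. For $t\in[T]$, $u\in I^{T-t}$, $a\in[s]$ and $l\in[N]$, the collection $\mathcal S$ contains the set of *type* $t$

$$S(t,u,a,l)=\{e\in U\mid(i_{t+1},\dots,i_T)=u,\ i_t^a=l\}.$$

This set costs $m/(NK^{T-t})$ at levels $1,\dots,t$, and $3mK^{T-1}$ at later levels.

*Scenarios.* The nodes at level $t$ are the tuples $(j_2,\dots,j_t)\in[K]^{t-1}$, and they are equally likely. We always set $j_1=0$. For $a\in[s]$, let $\lambda_0^a:[N]\to V$ be reduction modulo $m$. For $j\in[K]$, $a\in[s]$ and $l\in[N]$, choose $\lambda_j^a(l)\in V$ independently and uniformly. For $i\in I$, write $\lambda_j(i)=(\lambda_j^1(i^1),\dots,\lambda_j^s(i^s))$.

*Demands.* In scenario $\omega=(j_2,\dots,j_T)$, element $(i_1,\dots,i_T)$ has demand 1 if

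$$(\lambda_{j_1}(i_1),\dots,\lambda_{j_T}(i_T))\in E,$$

and demand 0 otherwise.

The instance is basic, and it has polynomial size for fixed $T$ and $\varepsilon$.

**Lemma 3.** *$\mathcal S$ is laminar if $s=1$ and TU if $s=2$.*

*Proof.* For $s=1$, each set consists of all elements with a given suffix, so $\mathcal S$ is laminar.

For $s=2$, we use the criterion of Ghouila-Houri [18]: a matrix is TU if every subset of its columns can be signed so that all row sums lie in $\{-1,0,1\}$. Take any subcollection and sign its sets in the order $t=T,\dots,1$. When we reach type $t$, the partial sum at an element depends only on its suffix $u\in I^{T-t}$.

- If this sum is $0$, give $S(t,u,1,\cdot)$ the sign $+$ and $S(t,u,2,\cdot)$ the sign $-$.
- If it is $1$, give all these sets the sign $-$.
- If it is $-1$, give all these sets the sign $+$.

For each $a$, an element lies in only one set of type $t$. Hence the partial sums stay in $\{-1,0,1\}$. □

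For $P,R\subseteq E$, let $G_t(P,R)=\{f_t\mid f\in P\setminus R\}$. We regard subsets of $V^s$ as $s$-partite hypergraphs on $s$ disjoint copies of $V$. Likewise, we regard subsets of $I$ as $s$-partite hypergraphs on $[s]\times[N]$. For $s=1$, the value $\tau$ is just the cardinality.

**Lemma 4.** *With probability at least $0.99$, both of the following hold.*

*(a) For each $a\in[s]$, each vertex of $V$ equals $\lambda_j^a(l)$ for at most $(1+\eta)KN/m$ pairs $(j,l)\in[K]\times[N]$.*

*(b) For every $t\in[T]$ and all families $(P_i)_{i\in I}$ and $(R_j)_{j\in[K]}$ of subsets of $E$, the hypergraphs $\Gamma_j=\{i\in I\mid\lambda_j(i)\in G_t(P_i,R_j)\}$ satisfy*

$$\frac1{K^2}\sum_{j\in[K]}\sum_{i\in I}\tau(G_t(P_i,R_j))\le\frac m{KN}\sum_{j\in[K]}\tau(\Gamma_j)+2\eta.\tag{2}$$

*Proof.* Fix $t$, the two families and $j$. Write $G_i=G_t(P_i,R_j)$, and let $\bar\tau$ be the average of $\tau(G_i)$ over $i\in I$. We first show that

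$$\frac mN\,\mathbb E[\tau(\Gamma_j)]\ge\bar\tau-\eta.\tag{3}$$

For $s=1$, the left side equals $\bar\tau$. Let $s=2$. By Kőnig's theorem, $G_i$ contains a matching $M_i$ of size $\tau(G_i)$. The graph $\Gamma'=\{i\mid\lambda_j(i)\in M_i\}$ is a subgraph of $\Gamma_j$, and $\mathbb E|\Gamma'|=N^2\bar\tau/m^2$.

Condition on the label of one vertex of $\Gamma'$. Since each $M_i$ is a matching, the degree of this vertex is a sum of $N$ independent indicators, each with mean at most $1/m$. Its mean and variance are at most $N/m$. So the expectation of $\max\{0,\deg-N/m\}$ is at most $\sqrt{N/m}$. There are $2N$ vertices. Summing degrees over a minimum vertex cover of $\Gamma_j$ therefore gives

$$\frac{N^2\bar\tau}{m^2}\le\frac Nm\,\mathbb E[\tau(\Gamma_j)]+2N\sqrt{N/m}.$$

Since $2m^{3/2}/\sqrt N\le\eta$, this proves (3).

Changing one label $\lambda_j^a(l)$ affects only the edges of $\Gamma_j$ at one vertex, so it changes $\tau(\Gamma_j)$ by at most 1. There are $sKN$ independent labels. By (3) and McDiarmid's bounded differences inequality, (2) fails for the fixed families with probability at most

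$$\exp\left(-\frac{2\eta^2KN}{sm^2}\right)\le\exp(-8hmK).$$

There are $T\cdot2^{2hK}$ choices of $t$ and the families. By Hoeffding's inequality, each of the $sm$ conditions in (a) also fails with probability at most $\exp(-8hmK)$. As $T\le m$, the total failure probability is at most $3m\,4^{hK}\exp(-8hmK)<0.01$. □

From now on, we assume that (a) and (b) hold. Note that (b) applies even to families chosen after the labels.

**Lemma 5.** $\mathrm{OPT}\le(1+\eta)\tau(\mathcal H)$.

*Proof.* Let $C$ be a minimum vertex cover. At node $(j_2,\dots,j_t)$, buy $S(t,u,a,l)$ for all $u$ whenever $\lambda_{j_t}^a(l)\in C\cap V_{t,a}$. The labels of an element with demand 1 form an edge. This edge meets $C$, so the element is covered. By (a) and the definition of $\lambda_0$, the expected cost for each pair $(t,a)$ is at most $(1+\eta)|C\cap V_{t,a}|$. □

**Lemma 6.** $\mathrm{OPT}\ge\tau(\mathcal H)-2\eta T$.

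*Proof.* Buying a set of type $t$ after level $t$ adds at least $3m$ to the objective. By Lemma 5, no optimal solution does this. A purchase before level $t$ can be moved to all descendants at level $t$ without changing cost or coverage. So we may fix an optimal solution that buys sets of type $t$ only at level $t$.

Let $v=(j_2,\dots,j_t)$ be a node and let $u\in I^{T-t}$. Define $R(v,u)$ as the set of edges $f$ for which some element $e=(i_1,\dots,i_t,u)$ satisfies both of the following conditions:

- $(\lambda_{j_1}(i_1),\dots,\lambda_{j_t}(i_t))=(f_1,\dots,f_t)$;
- no set bought at a node $v'\preceq v$ contains $e$.

For $R\subseteq E$, let $\psi(R)$ be the minimum size of a vertex set meeting every edge of $E\setminus R$. Let $\Psi_t$ be the average of $\psi(R(v,u))$ over all nodes $v$ at level $t$ and all $u\in I^{T-t}$. Put $\Psi_0=\psi(E)=0$. By feasibility, $R(v,u)$ is empty when $t=T$. Hence $\Psi_T=\tau(\mathcal H)$. It suffices to prove that

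$$\Psi_t\le\Psi_{t-1}+C_t+2\eta\qquad\forall t\in[T],\tag{4}$$

where $C_t$ is the expected cost paid at level $t$.

Let $t\ge2$, and fix a node $v$ at level $t-1$ and $u\in I^{T-t}$. Put $P_i=R(v,(i,u))$ and $R_j=R((v,j),u)$. An edge outside $R_j$ is either outside $P_i$ or in $P_i\setminus R_j$. Thus

$$\psi(R_j)\le\psi(P_i)+\tau(G_t(P_i,R_j))\qquad\forall i\in I\ \forall j\in[K].\tag{5}$$

Let $B_j$ be the set of pairs $(a,l)$ such that $S(t,u,a,l)$ is bought at node $(v,j)$. We claim that $B_j$ is a vertex cover of $\Gamma_j$. Take $i\in\Gamma_j$. Then $\lambda_j(i)=f_t$ for some $f\in P_i\setminus R_j$. Let $e$ be an element witnessing $f\in P_i$. The only sets of type $t$ containing $e$ are $S(t,u,a,i^a)$ for $a\in[s]$. If none of them were bought at $(v,j)$, then $e$ would witness $f\in R_j$, a contradiction. This proves the claim.

Averaging (5) over $i$ and $j$ and applying (2), we obtain

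$$\frac1K\sum_j\psi(R_j)\le\frac1K\sum_i\psi(P_i)+\frac m{KN}\sum_j|B_j|+2\eta .$$

The average of this inequality over $v$ and $u$ is (4).

For $t=1$, use the same argument with the single index $j=0$, with $P_i=E$ for all $i$, and with $R_0=R(\text{root},u)$. By the definition of $\lambda_0$, the hypergraph $\Gamma_0$ contains $N/m$ vertex-disjoint copies of $G_1(E,R_0)$. So $\tau(G_1(E,R_0))\le(m/N)\tau(\Gamma_0)$, and this replaces (2). □

Since $\tau(\mathcal H)\ge1$ and $2\eta T=\varepsilon$, Lemmas 3–6 prove Lemma 2.

*Proof of Corollary 1.* Take $s=1$. The sets are intervals when $U$ is ordered lexicographically from the last coordinate. They also form a forest under inclusion, whose leaves are the elements. Add a common root, and identify each set with the edge to its parent. Covering $e$ then means separating $e$ from the root. This proves (a).

For (b), order the scenarios so that the leaves below each node are consecutive. Each pair $(e,\omega)$ with demand 1 is now a point in the plane. Each pair $(S,v)$, with $S$ of type $t$ and $v$ at level $t$, is an axis-parallel rectangle. These pairs suffice for an optimal solution. Since $K=N$, all of them have the same objective coefficient $m/N^T$. The claim follows from Theorem 1 by taking $T$ to be a large constant. □

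## 4. Algorithm for proportional costs

In this section and the next, $\mathcal S$ consists of intervals, $c_v(S)=\sigma_vc(S)$, and there are no upper bounds. We discard elements that lie in no set.

**Lemma 7.** *In polynomial time, one can find a laminar collection $\mathcal B$ with positive costs $c'$ such that each $B\in\mathcal B$ is covered by members of $\mathcal S$ of total cost $c'(B)$, and each $S\in\mathcal S$ is covered by members of $\mathcal B$ of total cost at most $6c(S)$.*

*Proof.* Scale the costs so that they all exceed 1. For an interval $B$, let $c'(B)$ be the minimum cost of covering $B$ by members of $\mathcal S$, which is computable in polynomial time.

Let $\mathcal P_0$ be the partition of $U$ into singletons. For $j=1,\dots,\lceil\log_2\max_Sc(S)\rceil$, obtain $\mathcal P_j$ from $\mathcal P_{j-1}$ by merging two adjacent blocks whose union has $c'\le2^j$, as long as this is possible. Let $\mathcal B=\bigcup_j\mathcal P_j$.

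Suppose that $2^{j-1}<c(S)\le2^j$. Then $S$ cannot contain two adjacent blocks of $\mathcal P_j$, so it meets at most three blocks. Each of them is a merged block or a singleton inside $S$, and so has $c'\le2^j<2c(S)$. □

Replacing $(\mathcal S,c)$ by $(\mathcal B,c')$ multiplies the LP value by at most 6. An integer solution for $\mathcal B$ can be converted back at no extra cost. So we assume from now on that $\mathcal S$ is laminar.

A pair $Q=(S,v)$ is called a *box*. Its cost is $\kappa(Q)=c(S)w(v)$, where $w(v)=p_v\sigma_v$. A pair $q=(e,\omega)$ with $r_q=r_{e,\omega}>0$ is called a *point*. It lies in $(S,v)$ if $e\in S$ and $v\preceq\omega$. We write $(S,v)\sqsubseteq(S',v')$ if $S\subseteq S'$ and $v'\preceq v$. Put

$$\beta=\lceil16\ln(400(1+\ln T))\rceil .$$

The following procedure takes a set $D$ of points, makes purchases, and shrinks $D$.

**Algorithm 2**

**Step 1:** Solve the LP relaxation with the covering constraints of the points in $D$ only. Let $x$ be an optimal solution and $L$ its value.

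**Step 2:** For each $b\in\{1,2,4,\dots\}$ up to the largest demand, set $x^b=x$ and do the following. While some box $Q$ satisfies $\sum_{R\sqsubseteq Q}\kappa(R)x^b_R>b^2\kappa(Q)$, buy $2b$ copies of $Q$ and set $x^b_R=0$ for all $R\sqsubseteq Q$.

**Step 3:** Independently for each box $R$, buy $\lfloor\beta x_R\rfloor$ copies, and one more with probability $\beta x_R-\lfloor\beta x_R\rfloor$.

**Step 4:** Delete from $D$ every point whose full demand is met by the purchases of this call.

The next lemma is proved in Section 5.

**Lemma 8.** *The expected cost of the purchases in Algorithm 2 is at most $(\beta+4)L$. The expected LP value for the points that remain in $D$, with their original demands, is at most $L/2$.*

**Theorem 2.** *For $T\ge3$, there is a randomized polynomial-time algorithm for $T$-stage SMC with intervals, proportional costs and no upper bounds that always outputs a feasible solution and has expected cost $O(\log\log T)$ times the LP value.*

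*Proof.* Let $L_0$ be the LP value after applying Lemma 7. Start with all points in $D$ and call Algorithm 2 exactly $\lceil\log_2T\rceil$ times. Each call takes polynomial time, because every iteration in Step 2 sets a positive variable to zero. By Lemma 8, the calls cost at most $2(\beta+4)L_0$ in expectation, and the remaining points have expected LP value at most $L_0/T$. Lemma 1 covers these points at expected cost at most $L_0/2$. The ratio is therefore at most $6(2\beta+9)$. □

## 5. Proof of Lemma 8

Each purchase for $b$ in Step 2 costs at most $2/b$ times the cost removed from $x^b$ at that moment. Hence Step 2 costs at most $\sum_b2L/b\le4L$. Step 3 costs $\beta L$ in expectation. This proves the first claim.

For the second claim, we cover the remaining points by intersections of pairs of boxes. If $R$ and $R'$ have nested sets and comparable nodes, let $R\wedge R'$ be the box formed by the smaller set and the later node. It is defined whenever $R$ and $R'$ share a point, and then it contains that point. The following estimate is where the product form of $\kappa$ is used.

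**Lemma 9.** *Let $y\ge0$ have cost $Y=\sum_R\kappa(R)y_R$. Suppose that $\sum_{R\sqsubseteq Q}\kappa(R)y_R\le\Theta\kappa(Q)$ for every box $Q$. Then*

$$\sum_{S\subseteq S'}\ \sum_{v\preceq v'}y_{S,v}\,y_{S',v'}\,\kappa(S,v')\le\Theta(1+\ln T)\,Y.\tag{6}$$

*Proof.* Fix $v$, and define

$$\rho(S')=\frac{\sum_{S\subseteq S'}\kappa(S,v)y_{S,v}}{\kappa(S',v)},\qquad F(S')=\sum_{v'\succeq v}\kappa(S',v')y_{S',v'}.$$

Let $A_v=\sum_S\kappa(S,v)y_{S,v}$ and $F_v=\sum_{S'}F(S')$. By hypothesis, $\rho(S')\le\Theta$. Since

$$\kappa(S,v')\,\kappa(S',v)=\kappa(S,v)\,\kappa(S',v'),$$

the contribution of $v$ to the left side of (6) is

$$\sum_{S'}\rho(S')F(S')=\int_0^\Theta\sum_{S':\rho(S')>\zeta}F(S')\,d\zeta .$$

The integrand is at most $F_v$. For a second bound, let $S_1,\dots,S_k$ be the maximal sets with $\rho>\zeta$. They are disjoint by laminarity. Applying the hypothesis to the boxes $(S_i,v)$, we see that the integrand is at most

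$$\sum_i\Theta\kappa(S_i,v)\le\frac\Theta\zeta\sum_i\rho(S_i)\kappa(S_i,v)\le\frac{\Theta A_v}\zeta .$$

Use the first bound for $\zeta\le\Theta/T$ and the second for larger $\zeta$. The contribution of $v$ is then at most $\Theta F_v/T+\Theta A_v\ln T$. Finally, $\sum_vA_v=Y$, and $\sum_vF_v\le TY$ because the tree has $T$ levels. □

For a box $Q$, let $\mu(Q)=\sum_{R\sqsupseteq Q}x_R$. Let $\nu(Q)$ be the number of copies of boxes $R\sqsupseteq Q$ bought in Step 3. Call $Q$ *$b$-deficient* if $\mu(Q)\ge b/2$ and $\nu(Q)<2b$. Define

$$z^b_Q=\begin{cases}\displaystyle\frac{32}b\sum_{(R,R'):\,R\wedge R'=Q}x^b_Rx^b_{R'}&\text{if $Q$ is $b$-deficient},\\[2mm]0&\text{otherwise},\end{cases}\tag{7}$$

where the sum runs over ordered pairs.

**Lemma 10.** *If a point $q$ remains in $D$ and $b\le r_q<2b$, then $\sum_{Q\ni q}z^b_Q\ge r_q$.*

*Proof.* No box bought for $b$ in Step 2 contains $q$. So $x^b_R=x_R$ for all $R\ni q$. In this proof we consider only boxes containing $q$, and *mass* means total $x$-value. Their mass $M$ satisfies $M\ge r_q\ge b$. Their sets form a chain, and so do their nodes.

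Call a box *narrow* if the boxes with a strictly smaller set have mass at most $M/4$. Call it *late* if the boxes with a strictly later node have mass at most $M/4$. The narrow boxes have mass at least $M/4$, and so do the late boxes.

Let $R$ be narrow and $R'$ late. Then $Q\sqsupseteq R\wedge R'$ holds unless $Q$ has a strictly smaller set than $R$ or a strictly later node than $R'$. Hence $\mu(R\wedge R')\ge M/2\ge b/2$. Also $\nu(R\wedge R')<r_q<2b$, because $q$ remains in $D$. So $R\wedge R'$ is $b$-deficient. It follows that

$$\sum_{Q\ni q}z_Q^b\ge\frac{32}b\left(\frac M4\right)^2\ge2b>r_q.\qquad\square$$

Thus $\sum_bz^b$ is a feasible LP solution for the remaining points. We now bound its expected cost. Put

$$\gamma=\exp(-\beta/16)\le\frac1{400(1+\ln T)} .$$

The variable $\nu(Q)$ is a sum of independent $\{0,1\}$-valued variables and has mean $\beta\mu(Q)$. If $\mu(Q)\ge b/2$, this mean is at least $4b$, and the Chernoff bound gives

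$$\Pr[Q\text{ is $b$-deficient}]\le\exp(-\beta\mu(Q)/8)\le\gamma^b .$$

Moreover, $\mu\exp(-\beta\mu/8)$ is decreasing for $\mu\ge1/2$. So every box $Q$ satisfies

$$\mu(Q)\Pr[Q\text{ is $b$-deficient}]\le\frac b2\gamma^b.\tag{8}$$

We split the pairs in (7) into two kinds, leaving out the factor $32/b$ for the moment.

- If one box of the pair is $\sqsubseteq$ the other, then $R\wedge R'$ is the smaller box. By (8), these pairs have expected cost at most $2\sum_R\kappa(R)x_R\cdot(b/2)\gamma^b=b\gamma^bL$.
- Otherwise, one box has the smaller set and the earlier node, so the pair occurs in (6) in one of its two orders. After Step 2, Lemma 9 applies to $x^b$ with $\Theta=b^2$. So these pairs have expected cost at most $2b^2(1+\ln T)\gamma^bL$.

Since $\sum_{b\ge1}b\gamma^b\le2\gamma$, the expected cost of $\sum_bz^b$ is at most

$$\sum_b\frac{32}b\left(b+2b^2(1+\ln T)\right)\gamma^bL\le96(1+\ln T)\cdot2\gamma L\le\frac L2 .$$

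This completes the proof of Lemma 8.

## 6. Conclusion

Under UGC and NP ⊄ BPP, we determined the best approximation ratio for $T$-stage SMC with fixed $T$ on TU and on laminar collections. Both ratios are linear in $T$, although the deterministic problems are solved by linear programming. For intervals without upper bounds, proportional costs bring the ratio down to $O(\log\log T)$.

Three questions are not settled here. For intervals with general costs, we only locate the best ratio between $T/2$ and $T$. For proportional costs, we prove no lower bound that grows with $T$. Finally, our reduction is randomized, and an explicit construction of the labels in Lemma 4 would replace NP ⊄ BPP by P ≠ NP for deterministic algorithms.
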